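# Characterizing the Reachability Region of Soft-Max Recommenders via Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

The max reachability of an item is the largest probability with which a user can get it recommended. Each item is pursued with its own action, so these probabilities need not sum to one. We ask which values a recommender can offer simultaneously. We answer this for affine scores and soft-max selection, in the limit of large catalogs and large inverse temperature $\beta$. Suppose that actions range over a convex body $\mathcal A\subset\mathbb R^K$, and measure reachability in units of $(\beta/2\pi)^{K/2}$. Then a density $h$ of reachability over item space can be provided if and only if $\int h^2\le\mathrm{vol}(\mathcal A)$. The whole frontier is attained by tuning score offsets, and on it the user's best actions must follow an optimal transport map. This gives sharp formulas for total reachability, equal access, and discovery. For box constraints, we also determine the largest total reachability exactly at every temperature.

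## 1 Introduction

A reachability audit asks how likely a user can make a given recommendation by acting strategically. Curmei, Dean, and Recht (2021) compute this quantity one item at a time. They also construct models in which every item is reachable with probability near one, provided that ratings are unbounded. With bounded ratings, items compete: making one easier to reach also gives it probability under the actions aimed at others.

We ask what this competition allows. *Which collections of max reachability values can a single recommender provide?*

Our main result is a square-sum law. Suppose that the item vectors lie in disjoint compact regions $\mathcal B_1,\dots,\mathcal B_r$ of positive volume, which may be thought of as genres. Let $S_k$ be the total max reachability of genre $k$. Then, as $\beta\to\infty$,

$$\sum_{k=1}^r\frac{S_k^2}{\mathrm{vol}(\mathcal B_k)}\le(1+o(1))\Big(\frac{\beta}{2\pi}\Big)^{K}\mathrm{vol}(\mathcal A),\tag{1}$$

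uniformly over the number of items and all model parameters. For convex $\mathcal A$, every nonnegative point on the boundary of this ellipsoid is attained in the limit. In particular, the user interface matters only through its volume.

Section 3 bounds total reachability at every temperature, and the bound is exact for boxes. Section 4 proves the square-sum law, shows that it is attained, and identifies the best actions in recommenders that attain it. Section 5 solves three design problems for a given catalog.

### 1.1 Related Work

Dean, Rich, and Recht (2020) introduced reachability and characterized its top-1 version through convex hulls. Curmei et al. (2021) defined the stochastic version studied here. Later work treats sets of items (Guo et al., 2021) and longer horizons (Sharma et al., 2024). We know of no earlier description of the jointly achievable values.

The closest uniform bound comes from soft-max attention. Sui, Zhang, and Tang (2026) cover a weighted soft-max family on unit balls by $C_K(1+\beta/\varepsilon^2)^{K/2}$ balls of $\ell_1$ radius $\varepsilon$, with $C_K$ unspecified. They show that the exponent is sharp using a grid with quadratic offsets. Their cover implies that $O_K(\beta^{K/2}\rho^{-K-1})$ items can have reachability $\rho$. Our bounds have order $\beta^{K/2}\rho^{-1}$, and we find the leading constants. Work on neural collapse also optimizes soft-max geometry, typically on a sphere and without offsets (Alcala et al., 2026).

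Total reachability is the sum of Shtarkov (1987) for an exponential family, so its logarithm is a minimax regret. For $n$ independent samples from a fixed regular family, the sum is asymptotic to $(n/2\pi)^{K/2}\int\sqrt{\det I}$, where $I$ is the Fisher information (Rissanen, 1996; Takeuchi and Barron, 2024). That formula suggests our constant, and our construction uses a similar Laplace approximation. It gives no converse here, because our families may vary arbitrarily with $\beta$. Non-asymptotic results are known for Gaussian models (Mourtada, 2023) and logistic regression (Chardon et al., 2026).

Several of our tools are borrowed. Symmetrizing a nonnegative matrix by geometric means is classical (Schwenk, 1986). The capacity in Section 3 is the maximum diversity of Leinster and Meckes (2016) for a Gaussian kernel. The midpoint coordinates are due to Minty (1962). The volume element in Section 4 is the one that Kim, McCann, and Warren (2010) showed to be maximized by optimal transport.

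## 2 Joint Metrics of Reachability

### 2.1 Affine Recommender Setting

We use the model of Curmei et al. (2021) for a single user. Actions lie in a compact set $\mathcal A\subset\mathbb R^K$. Target item $i\in\{1,\dots,m\}$ has score $b_i^\top a+c_i$. We call $b_i$ its *row* and $c_i\in\mathbb R$ its *offset*. The *catalog* is the list of rows, which lie in a compact set $\mathcal B\subset\mathbb R^K$. The selection probabilities and max reachabilities are

$$p_i(a)=\frac{e^{\beta(b_i^\top a+c_i)}}{Z(a)},\qquad Z(a)=\sum_j e^{\beta(b_j^\top a+c_j)},\qquad \rho_i^\star=\max_{a\in\mathcal A}p_i(a).$$

We fix a maximizer $a_i$ for each item. We write $|\cdot|$ for volume. A *convex body* is a compact convex set of positive volume.

Replacing $(a,b)$ by $(Ma,M^{-\top}b)$ leaves all scores unchanged. A translation of $\mathcal A$ can be absorbed into the offsets, and a translation of $\mathcal B$ shifts all scores equally.

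### 2.2 Budgets and Densities

**Definition 1 (Budget).** The *reachability budget* $S_\beta(\mathcal A,\mathcal B)$ is the supremum of $\sum_i\rho_i^\star$ over all $m$, all rows in $\mathcal B$, and all offsets.

The budget limits best-case discovery, defined by Curmei et al. as $D=\frac1m\#\{i:\rho_i^\star>\rho_t\}$. Indeed, $D\le S_\beta/(m\rho_t)$.

To record how the budget is divided, put $\kappa=(\beta/2\pi)^{K/2}$ and

$$\mu_\beta=\frac1\kappa\sum_i\rho_i^\star\,\delta_{b_i},\qquad \nu_\beta=\frac1\kappa\sum_i\rho_i^\star\,\delta_{(a_i,b_i)}.$$

Asymptotic statements concern sequences of recommenders with $\beta\to\infty$ and with $K,\mathcal A,\mathcal B$ fixed. The number of items, the rows, and the offsets may change along the sequence. Convergence of measures means weak convergence.

## 3 Bounding Total Reachability

### 3.1 Competition Between Items

Let $G(x,y)=e^{-\beta\|x-y\|^2/2}$. A finite measure $\sigma$ has *potential* $\int G(\cdot,y)\,d\sigma(y)$ and *energy* $\mathcal E(\sigma)=\iint G\,d\sigma\,d\sigma$.

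**Definition 2 (Capacity).** For a nonempty compact set $X$, let $\mathrm{cap}_\beta(X)=1/\min_\pi\mathcal E(\pi)$, where $\pi$ ranges over probability measures on $X$.

For an invertible matrix $M$, let $T_M(a,b)=\frac12(Ma+M^{-\top}b)$.

**Proposition 1.** *For every recommender, every invertible $M$, and every nonempty compact $X$,*

$$\sum_{i:\;T_M(a_i,b_i)\in X}\rho_i^\star\le\mathrm{cap}_\beta(X).$$

*Proof.* Put $t_i=T_M(a_i,b_i)$. Exchanging the actions of two items gives the identity

$$p_j(a_i)\,p_i(a_j)=\rho_i^\star\rho_j^\star\, e^{-\beta(a_i-a_j)^\top(b_i-b_j)}.$$

Since $x^\top y\le\|(x+y)/2\|^2$, we have $(a_i-a_j)^\top(b_i-b_j)\le\|t_i-t_j\|^2$. Therefore

$$\rho_i^\star\rho_j^\star\,G(t_i,t_j)\le\sqrt{\rho_i^\star p_j(a_i)\cdot\rho_j^\star p_i(a_j)}\le\tfrac12\rho_i^\star p_j(a_i)+\tfrac12\rho_j^\star p_i(a_j).$$

Let $\sigma=\sum_{t_i\in X}\rho_i^\star\delta_{t_i}$, and suppose its mass $s$ is positive. Summing over pairs with $t_i,t_j\in X$ and using $\sum_jp_j(a_i)=1$ gives $\mathcal E(\sigma)\le s$. The probability measure $\sigma/s$ thus has energy at most $1/s$, so $s\le\mathrm{cap}_\beta(X)$. ∎

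### 3.2 Exact Budgets

The bound is attained when actions and rows are constrained by the same shape. All cubes below are axis-parallel.

**Proposition 2.** *The following hold for every $\beta>0$.*

1. *If $X$ is compact and convex, then $S_\beta(X,X)=\mathrm{cap}_\beta(X)$.*
2. *With $L=\ell\sqrt{\beta/2\pi}$,*
$$L^K\le\mathrm{cap}_\beta([0,\ell]^K)=\mathrm{cap}_\beta([0,\ell])^K\le(L+2)^K.\tag{2}$$
3. *If $\mathcal A$ and $\mathcal B$ are cubes of sides $R$ and $W$, then $S_\beta(\mathcal A,\mathcal B)=\mathrm{cap}_\beta([0,\sqrt{RW}])^K$.*

*Proof.* For the first claim, the upper bound is Proposition 1 with $M=I$.

For the lower bound, take a finite subset $\{x_i\}$ of $X$ and probability weights $w_i$ of least energy $e_0$. Discard the points of weight zero. First-order optimality gives $\sum_jw_jG(x_i,x_j)=e_0$ for each remaining $i$. Set $b_i=x_i$ and $c_i=\beta^{-1}\log w_i-\|x_i\|^2/2$. Then $p_i(a)$ is proportional to $w_iG(a,x_i)$, so $\rho_i^\star\ge p_i(x_i)=w_i/e_0$. Hence $S_\beta(X,X)\ge1/e_0$. Finitely supported measures are dense and the energy is continuous, which proves the claim.

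For the second claim, call a finite positive measure $\sigma$ a *certificate* for $X$ if its potential is at least $1$ on $X$. The kernel $G$ is positive definite. So for any probability measure $\pi$ on $X$, Cauchy–Schwarz gives

$$1\le\Big(\iint G\,d\sigma\,d\pi\Big)^2\le\mathcal E(\sigma)\,\mathcal E(\pi).$$

Thus $\mathrm{cap}_\beta(X)\le\mathcal E(\sigma)$.

A minimizing $\pi$ has potential at least $\mathcal E(\pi)$ on $X$, as one sees by mixing it with a point mass. Hence $\pi/\mathcal E(\pi)$ is a certificate whose energy equals the capacity. Products of certificates are certificates, products of probability measures are probability measures, and energies multiply. This proves the equality in (2).

On $[0,\ell]$, the uniform distribution has energy at most $1/L$. In the other direction, consider

$$\sigma=\sqrt{\beta/2\pi}\;\mathbf 1_{[0,\ell]}\,dx+\tfrac12(\delta_0+\delta_\ell).$$

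This is a certificate, because the standard Gaussian tail beyond $z\ge0$ is at most $\frac12e^{-z^2/2}$. The continuous, mixed, and atomic parts of its energy are at most $L$, $1$, and $1$.

For the third claim, apply $M=\sqrt{W/R}\,I$ and translate, so that both cubes become $[0,\sqrt{RW}]^K$. ∎

**Example 1.** Take $\beta=2$, ratings in $[1,5]$, and rows in $[0,1]^K$. This includes every neighborhood model with nonnegative similarities. The relevant interval is $[-1,1]$.

Put $q=e^{-1}$, $w=(1-q)/(1-q^2)^2$, and $\theta=2qw\approx0.622$. The measure $(1-\theta)\delta_0+w(\delta_{-1}+\delta_1)$ has potential $e^{-x^2}(1-\theta+\theta\cosh2x)$, which equals $1$ at $0$ and $\pm1$.

Because $\theta<3/4$, the coefficient of $x^{2k}$ in $F(x)=1-\theta+\theta\cosh2x-e^{x^2}$ is negative for every $k\ge2$. So $F(x)/x^2$ decreases to zero on $(0,1]$, and the measure is a certificate. Its energy equals its mass, which is therefore the capacity. We obtain

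$$S_2\big([1,5]^K,[0,1]^K\big)=\Big(1+\frac{2}{(1+e^{-1})^2}\Big)^K.$$

For $K=5$ the budget is about $37.9$. However large the catalog, at most $758$ items can have max reachability above $5\%$.

## 4 Geometry of the Reachability Region

### 4.1 The Square-Sum Law

The case $K=1$ shows where the square in (1) comes from. Split the rows into disjoint intervals of lengths $W_k$. Optimal actions are monotone in the row, so these groups use action intervals whose lengths $R_k$ sum to at most the length $R$ of the rating scale. Proposition 2 gives $S_k\le\sqrt{\beta R_kW_k/2\pi}+2$. Hence $\sum_k(S_k-2)_+^2/W_k\le\beta R/2\pi$.

In higher dimensions there is no such ordering. We instead apply Proposition 1 locally, with a different matrix $M$ at each point.

**Proposition 3.** *Let $\mathcal A$ and $\mathcal B$ be compact. For any sequence of recommenders, the measures $\mu_\beta$ have bounded mass. Every subsequential limit has a density $h$, and*

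$$\int h^2\le|\mathcal A|.$$

*Proof.* **Step 1: Passing to the limit.** Proposition 1 and (2) give

$$\nu_\beta(T_M^{-1}C)\le|C|+o(1)$$

for every fixed cube $C$ and invertible $M$. In particular, the masses are bounded. Pass to a further subsequence along which $\nu_\beta\to\nu$. The portmanteau theorem gives $\nu(T_M^{-1}C)\le|C|$ for open cubes. Covering by such cubes, we obtain

$$\nu(T_M^{-1}X)\le|X|\quad\text{for all Borel }X\text{ and all invertible }M.\tag{3}$$

**Step 2: The support of $\nu$.** Define

$$\psi_\beta(b)=\max_{a\in\mathcal A}\big(a^\top b-\beta^{-1}\log Z(a)\big).$$

These functions are convex and uniformly Lipschitz. At $b=b_i$ the maximum is attained by $a_i$, so $a_i\in\partial\psi_\beta(b_i)$.

Along a further subsequence, $\psi_\beta-\psi_\beta(0)$ converges locally uniformly to a convex function $\psi$. Every point of the support of $\nu$ is a limit of atoms of $\nu_\beta$, and subgradient inequalities pass to the limit. So $\nu$ is supported on

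$$\Gamma=\{(a,b):a\in\partial\psi(b)\}.$$

**Step 3: Coordinates on $\Gamma$.** By the decomposition of Moreau (1965), each $t\in\mathbb R^K$ determines a unique $(a(t),b(t))\in\Gamma$ with $a(t)+b(t)=2t$. Both $a(\cdot)$ and $b(\cdot)$ are Lipschitz gradients of convex functions. Their derivatives $P(t)$ and $Q(t)$ therefore exist almost everywhere and are symmetric positive semidefinite. They commute because $P+Q=2I$.

The fibers of the gradient of a convex function are convex. Hence a fiber containing a point with invertible derivative is a singleton. The area formula then gives, for nonnegative Borel functions $v$,

$$\int v(a(t))\det P\,dt\le\int v,\qquad\int v(b(t))\det Q\,dt\le\int v.\tag{4}$$

By (3) with $M=I$, the measure $\nu$ is the image of a measure $g(t)\,dt$ under $t\mapsto(a(t),b(t))$. The density $g$ vanishes outside $E=\{t:a(t)\in\mathcal A\}$.

**Step 4: A pointwise bound.** Fix a Lebesgue point $t$ of $g$ at which $P$ and $Q$ exist. Put $\Phi(s)=T_M(a(s),b(s))$. For closed balls $V$ centered at $t$ and shrinking to it, (3) and differentiability give

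$$\int_Vg\le|\Phi(V)|\le\Big(\big|\det\tfrac12(MP+M^{-\top}Q)\big|+o(1)\Big)|V|.$$

Thus $g(t)\le|\det\frac12(MP+M^{-\top}Q)|$ for every invertible $M$.

Choose $M=(Q+\varepsilon I)^{1/2}(P+\varepsilon I)^{-1/2}$. On a common eigenvector of $P$ and $Q$ with eigenvalues $p$ and $q$, the matrix $\frac12(MP+M^{-1}Q)$ has eigenvalue between $0$ and $\sqrt{(p+\varepsilon)(q+\varepsilon)}$. Letting $\varepsilon\to0$ yields

$$g\le\sqrt{\det P\,\det Q}\quad\text{almost everywhere.}\tag{5}$$

**Step 5: Integration.** Let $\mu$ be the $b$-marginal of $\nu$. For nonnegative Borel $v$, we combine (5), Cauchy–Schwarz, and (4):

$$\int v\,d\mu\le\Big(\int_E\det P\Big)^{1/2}\Big(\int_Ev(b(t))^2\det Q\Big)^{1/2}\le|\mathcal A|^{1/2}\,\|v\|_2.$$

Indicators of null sets show that $\mu$ has a density $h$. Taking $v=\min(h,k)$ and letting $k\to\infty$ gives $\|h\|_2\le|\mathcal A|^{1/2}$. ∎

Inequality (1) follows, because $(\int_{\mathcal B_k}h)^2\le|\mathcal B_k|\int_{\mathcal B_k}h^2$.

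### 4.2 Attaining the Bound with Offsets

We use two standard results. Let $\omega\ge0$ have bounded support and satisfy $\int\omega=|\mathcal A|>0$.

- There is a convex function $\varphi$ whose gradient pushes $\omega\,db$ forward to Lebesgue measure on $\mathcal A$. This gradient, the *Brenier map*, is unique $\omega$-almost everywhere (Brenier, 1991; McCann, 1995).
- Suppose that $\mathcal A$ is a convex body. Suppose also that $\omega$ is Lipschitz and bounded away from zero on an open ball $U$, and vanishes outside it. Then $\varphi\in C^2(U)$, $\nabla\varphi(U)\subseteq\mathcal A$, and $\det\nabla^2\varphi=\omega$ on $U$ (Caffarelli, 1992; Villani, 2003, Chapter 4).

Our construction serves a prescribed *demand* $w_i\ge0$ for each item of a given catalog.

**Definition 3 (Fitting demands).** A *fine grid* is a partition of $\mathbb R^K$, for each $\beta$, into congruent cubes of side $o(\beta^{-1/2})$. Demands *fit under* $h$ if, uniformly over the cubes $C$ of some fine grid,

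$$\frac1\kappa\sum_{b_i\in C}w_i\le\int_Ch+o(|C|).$$

**Proposition 4.** *Let $\mathcal A$ be a convex body. Let $h\ge0$ be continuous on $\mathcal B$ and zero elsewhere, with $\int h^2\le|\mathcal A|$. For any catalogs and any demands that fit under $h$, there are offsets such that $\rho_i^\star\ge(1-o(1))\,w_i$, uniformly in $i$.*

*Proof.* Adding $\kappa|C|/(m\beta)$ to every demand preserves the hypothesis, so we may assume $w_i>0$. Fix $\varepsilon\in(0,1)$ and an open ball $U\supset\mathcal B$.

The function $h$ is bounded and upper semicontinuous. It is therefore the decreasing limit of the positive Lipschitz functions

$$h_k(x)=\tfrac1k+\sup_y\big(h(y)-k\|x-y\|\big).$$

Take $k$ large and rescale $h_k^2\mathbf 1_U$ to have integral $|\mathcal A|$. The resulting function $\omega$ satisfies $\sqrt\omega\ge(1-\varepsilon)h$. Let $\nabla\varphi$ be its Brenier map, and set

$$c_j=\beta^{-1}\log w_j-\varphi(b_j).$$

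Write $\Delta(x,b)=\varphi(x)-\varphi(b)-\nabla\varphi(b)^\top(x-b)$. The action $\nabla\varphi(b_i)$ lies in $\mathcal A$, and evaluating $p_i$ there gives

$$\rho_i^\star\ge\frac{w_i}{\Sigma_i},\qquad\Sigma_i=\sum_jw_j\,e^{-\beta\Delta(b_j,b_i)}.$$

We claim that $\limsup\max_i\Sigma_i\le1/(1-\varepsilon)$. For each $\beta$, let $i$ be a maximizing index. Pass to a subsequence that attains the limit superior and along which $b_i\to\bar b\in\mathcal B$. Put $H=\nabla^2\varphi(\bar b)$.

For $y\in\mathbb R^K$, let $C_y$ be the grid cube containing $b_i+y/\sqrt\beta$. Define

$$u_\beta(y)=\frac1{\kappa|C_y|}\sum_{b_j\in C_y}w_j,\qquad F_\beta(y)=\max_{b_j\in C_y}e^{-\beta\Delta(b_j,b_i)},$$

where an empty maximum is zero. Summing cube by cube gives

$$\Sigma_i\le(2\pi)^{-K/2}\int u_\beta F_\beta\,dy.$$

Since the demands fit under $h$, the functions $u_\beta$ are uniformly bounded. Upper semicontinuity gives $\limsup u_\beta(y)\le h(\bar b)$.

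Each row in $C_y$ satisfies $\sqrt\beta(b_j-b_i)=y+o(1)$, uniformly in $y$. Taylor's theorem then gives $\limsup F_\beta(y)\le e^{-y^\top Hy/2}$. On the convex hull of $\mathcal B$ we have $\nabla^2\varphi\succeq\gamma I$ for some $\gamma>0$. So eventually $F_\beta(y)\le e^{-\gamma(\|y\|-1)_+^2/2}$, which is integrable.

The reverse Fatou lemma now yields

$$\limsup\Sigma_i\le\frac{h(\bar b)}{\sqrt{\det H}}=\frac{h(\bar b)}{\sqrt{\omega(\bar b)}}\le\frac1{1-\varepsilon}.$$

This proves the claim. Letting $\varepsilon\to0$ sufficiently slowly completes the proof. ∎

The two bounds together determine the region.

**Proposition 5.** *Let $\mathcal A$ be a convex body and let $|\mathcal B|>0$. Consider any catalogs that come within $o(\beta^{-1/2})$ of every point of $\mathcal B$, uniformly. For every measurable $h\ge0$ on $\mathcal B$ with $\int h^2=|\mathcal A|$, there are offsets such that $\mu_\beta\to h\,db$. Consequently,*

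$$S_\beta(\mathcal A,\mathcal B)=(1+o(1))\Big(\frac\beta{2\pi}\Big)^{K/2}\sqrt{|\mathcal A|\,|\mathcal B|}.\tag{6}$$

*Proof.* First let $h$ be continuous on $\mathcal B$. Partition $\mathcal B$ into cells $V_i$ by assigning each point to a nearest row, and put $w_i=\kappa\int_{V_i}h$. These demands fit under $h$: take a fine grid whose side is of larger order than the covering radius of the catalog. Moreover, $\kappa^{-1}\sum_iw_i\delta_{b_i}\to h\,db$.

With the offsets of Proposition 4, every subsequential limit of $\mu_\beta$ dominates $h\,db$. By Proposition 3, its density has $L^2$ norm at most $\|h\|_2$. The density therefore equals $h$.

A general $h$ is an $L^2(\mathcal B)$ limit of continuous nonnegative functions of the same norm. Weak convergence on $\mathcal B$ is metrizable, so a diagonal argument applies.

Finally, Proposition 3 and Cauchy–Schwarz give $\int h\le\sqrt{|\mathcal A||\mathcal B|}$ for every limiting density. The constant density $\sqrt{|\mathcal A|/|\mathcal B|}$ attains this bound, which proves (6). ∎

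In coding terms, (6) gives the largest minimax regret among all finitely supported exponential families with parameter set $\beta\mathcal A$ and statistic in $\mathcal B$. It equals $\frac K2\log\frac\beta{2\pi}+\frac12\log(|\mathcal A||\mathcal B|)+o(1)$.

### 4.3 Necessity of Optimal Transport

Our construction matched items to actions through a Brenier map. Every sequence of recommenders that reaches the frontier must do the same.

**Proposition 6.** *Suppose that $\mu_\beta\to h\,db$ with $\int h^2=|\mathcal A|>0$. Let $\nabla\varphi$ be the Brenier map from $h^2\,db$ to Lebesgue measure on $\mathcal A$. Then $\nu_\beta$ converges to the image of $h\,db$ under $b\mapsto(\nabla\varphi(b),b)$.*

*Proof.* Let $\nu$ be any subsequential limit, and use the notation from the proof of Proposition 3. By (5) and (4),

$$|\mathcal A|=\int_Eh(b(t))\,g\le\int_Eh(b(t))\sqrt{\det P\det Q}\le\frac12\int_E\big(\det P+h(b(t))^2\det Q\big)\le|\mathcal A|.$$

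Equality holds throughout, so $h(b(t))\,g(t)=\det P(t)$ almost everywhere on $E$. By (4), the $a$-marginal of $h(b)\,\nu$ is dominated by Lebesgue measure on $\mathcal A$. The two have the same mass and hence coincide. The $b$-marginal of $h(b)\,\nu$ is $h^2\,db$.

Since $\psi$ is differentiable almost everywhere, $a=\nabla\psi(b)$ holds $\nu$-almost everywhere. Thus $\nabla\psi$ pushes $h^2\,db$ forward to Lebesgue measure on $\mathcal A$. Uniqueness of the Brenier map identifies $\nu$. ∎

## 5 Consequences for Audits

### 5.1 Equal Access and Discovery

Suppose now that the rows come from a trained model and only the offsets can be adjusted. Let $f$ be a probability density that is continuous and positive on $\mathcal B$ and zero elsewhere. We say that the catalogs *have density $f$* if, on some fine grid with $m|C|\to\infty$,

$$\frac1m\#\{i:b_i\in C\}=\int_Cf+o(|C|)\quad\text{uniformly in }C.$$

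Independent samples from $f$ satisfy this in probability when $m/(\kappa\log\beta)\to\infty$. To see this, choose a fine grid of side at least $1/\beta$ with $m|C|/\log\beta\to\infty$, and apply Bernstein's inequality with a union bound.

**Proposition 7.** *Let $\mathcal A$ be a convex body and let the catalogs have density $f$. With suprema taken over offsets,*

$$\sup_c\frac1m\sum_i\rho_i^\star\sim\frac\kappa m\sqrt{|\mathcal A||\mathcal B|},\qquad\sup_c\min_i\rho_i^\star\sim\frac\kappa m\frac{\sqrt{|\mathcal A|}}{\|f\|_2}.$$

*For the threshold $\rho_t=\tau\kappa/m$ with fixed $\tau>0$,*

$$\sup_cD\to\int\min(f,z).$$

*Here $z=\infty$ if $\tau^2\int f^2\le|\mathcal A|$. Otherwise $z$ solves $\tau^2\int\min(f,z)^2=|\mathcal A|$.*

*Proof.* The upper bound on the mean follows from (6). For the lower bound, put $h_0=\sqrt{|\mathcal A|/|\mathcal B|}$. The demands $w_i=\kappa h_0/(mf(b_i))$ fit under $h_0\mathbf 1_{\mathcal B}$ and sum to $\kappa(h_0|\mathcal B|+o(1))$. Proposition 4 applies.

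For the minimum, suppose that $\min_i\rho_i^\star\ge s\kappa/m$ along a subsequence. Any limiting density then satisfies $h\ge sf$, so Proposition 3 gives $s\le\sqrt{|\mathcal A|}/\|f\|_2$. At that value of $s$, the equal demands $w_i=s\kappa/m$ fit under $sf$. Proposition 4 gives the matching lower bound.

For discovery, write $f_z=\min(f,z)$. Give mass $1/m$ to the row of each item above the threshold. Along a subsequence these measures converge to a density $u\le f$, and $\mu_\beta$ converges to a density $h\ge\tau u$. So $\tau^2\int u^2\le|\mathcal A|$.

If $z<\infty$, then $2zu-u^2\le2zf_z-f_z^2$ pointwise. Hence

$$2z\int(u-f_z)\le\int u^2-\int f_z^2\le0.$$

This proves the upper bound, which is trivial when $z=\infty$.

Conversely, fix $\varepsilon\in(0,1)$. In each grid cube select $\lfloor(1-\varepsilon)m\int_Cf_z\rfloor$ items, or all of its items if there are fewer. The selected fraction tends to $(1-\varepsilon)\int f_z$. Give the selected items demand $\rho_t/(1-\varepsilon)$ and the others demand zero. These demands fit under $\tau f_z$, so by Proposition 4 all selected items can eventually be made to exceed $\rho_t$. Now let $\varepsilon\to0$. ∎

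The best guarantee that can be given to every item is thus smaller than the best average by the factor

$$\sqrt{|\mathcal B|}\,\|f\|_2=\sqrt{1+\chi^2},$$

where $\chi^2$ is the chi-squared divergence of $f$ from the uniform density on $\mathcal B$. Equal access is asymptotically free exactly when the catalog is uniform. To maximize discovery, a designer serves all items in sparse regions and caps the number served per unit volume in crowded ones.

### 5.2 Impact of the Preference and Action Models

Let ratings range over an interval of length $R$.

**Neighborhood models.** The rows of a normalized neighborhood model lie in the unit $\ell_1$ ball, which has volume $2^K/K!$. By (6), total reachability is at most $(1+o(1))(\beta R/\pi)^{K/2}/\sqrt{K!}$.

**Matrix factorization.** Let the rows of $Q_{\mathcal A}$ be the factors of the action items, and suppose that they span the latent space $\mathbb R^d$. A gradient step of size $\alpha$ turns ratings $r$ into the score term $q_i^\top(\alpha Q_{\mathcal A}^\top r)$. We may therefore take $K=d$ and use the item factors $q_i$ as rows. The action set becomes a zonotope of volume

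$$(\alpha R)^d\sum_J|\det Q_J|,$$

where $Q_J$ ranges over the $d\times d$ submatrices of $Q_{\mathcal A}$. The action items affect the limiting region only through this number. Maximizing it optimizes all three objectives of Proposition 7 at once, whatever the catalog density.

## 6 Discussion

We have shown that, for large catalogs and large $\beta$, one quadratic constraint describes how reachability can be divided among items. The constraint is attained by adjusting offsets, and attaining it forces an optimal transport map between items and actions. An auditor can use these values to separate limits of the interface from limits of a particular trained model.

The results have three limitations. First, Sections 4 and 5 hold the dimension fixed and give no rate of convergence. At the moderate values of $\beta$ used by Curmei et al. (2021), only Section 3 gives numerical guarantees. Second, the upper bounds hold for all offsets, but the constructions choose offsets without regard to predictive accuracy. Third, attainment uses catalogs much larger than $\beta^{K/2}$. For smaller catalogs the upper bounds remain valid, and we do not claim that they are sharp.

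Our analysis also treats one user at a time. It would be interesting to find the region when users with different action sets must share the same item offsets.

## References

J. Alcala, R. Andreeva, V. A. Kobzar, D. G. Mixon, S. Na, S. Sule, and Y. Xie. Neural collapse in the orthoplex regime. arXiv:2603.20587, 2026.

Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.*, 44, 1991.

L. A. Caffarelli. The regularity of mappings with a convex potential. *J. Amer. Math. Soc.*, 5, 1992.

H. Chardon, R. Pathak, and N. Zhivotovskiy. Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507, 2026.

M. Curmei, S. Dean, and B. Recht. Quantifying availability and discovery in recommender systems via stochastic reachability. arXiv:2107.00833, 2021.

S. Dean, S. Rich, and B. Recht. Recommendations and user agency: the reachability of collaboratively-filtered information. *Conference on Fairness, Accountability, and Transparency*, 2020.

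W. Guo, K. Krauth, M. I. Jordan, and N. Garg. The stereotyping problem in collaboratively filtered recommender systems. arXiv:2106.12622, 2021.

Y.-H. Kim, R. J. McCann, and M. Warren. Pseudo-Riemannian geometry calibrates optimal transportation. *Math. Res. Lett.*, 17, 2010.

T. Leinster and M. W. Meckes. Maximizing diversity in biology and beyond. *Entropy*, 18, 2016.

R. J. McCann. Existence and uniqueness of monotone measure-preserving maps. *Duke Math. J.*, 80, 1995.

G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 29, 1962.

J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France*, 93, 1965.

J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279, 2023.

J. Rissanen. Fisher information and stochastic complexity. *IEEE Trans. Inform. Theory*, 42, 1996.

A. J. Schwenk. Tight bounds on the spectral radius of asymmetric nonnegative matrices. *Linear Algebra Appl.*, 75, 1986.

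V. Sharma, S. Gupta, N.-J. Akpinar, Z. C. Lipton, and L. Leqi. A unified causal framework for auditing recommender systems for ethical concerns. arXiv:2409.13210, 2024.

Yu. M. Shtarkov. Universal sequential coding of single messages. *Problems Inform. Transmission*, 23, 1987.

Y. Sui, J. Zhang, and Y. Tang. Intrinsic interaction geometry controls the low-rank complexity of softmax attention. arXiv:2608.28150, 2026.

J. Takeuchi and A. R. Barron. Asymptotically minimax regret by Bayes mixtures. arXiv:2406.17929, 2024.

C. Villani. *Topics in Optimal Transportation*. American Mathematical Society, 2003.
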